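# The Number of Regression Trees Needed for Locally Sparse Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ensembles of axis-parallel regression trees with polynomial leaves of bounded degree. The regression function has smoothness $\alpha>1$ and at most $r$ nonzero partial derivatives at each point of $[0,1]^d$, where $d\ge r^2$. The design is uniform and the noise is Gaussian. We let an oracle choose the partitions independently of the sample, and ask which dimension $\kappa$ appears in the rate $n^{-2\alpha/(2\alpha+\kappa)}$. For one tree, and for averages of any number of separately fitted trees, it is exactly $r(r+1)/2$. For a jointly fitted sum of a fixed number $K$ of trees, it is at least $r^2/(120\log(eK))$. The optimal dimension $r$ therefore requires $e^{\Omega(r)}$ trees, and we show that $e^{O(r\log r)}$ trees suffice for fixed $\alpha$. The approximation lower bound behind the result on sums holds however the trees are trained.

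## 1 Introduction

In many applications only a few covariates matter for any one individual, but the relevant covariates differ between individuals. For example, different markers may drive a disease in different groups of patients. Trees appear well suited to such problems, since each branch can use its own variables.

Formally, we observe independent pairs $(\mathbf x^1,y^1),\dots,(\mathbf x^n,y^n)$ with
$$y^i=f(\mathbf x^i)+\epsilon^i,\qquad \mathbf x^i\in[0,1]^d. \tag{1}$$
Liu and Chen [13] showed that if $f$ has smoothness $\alpha$ and depends on one fixed set of $r$ variables, then a single penalized dyadic tree attains the rate $n^{-2\alpha/(2\alpha+r)}$ up to logarithms. Their trees carry a separate active set at each node, but their analysis counts the union of these sets. The assumption that corresponds to node-specific active sets is *local sparsity*:
$$\#\{k:\partial_kf(\mathbf x)\neq0\}\le r\quad\text{for every }\mathbf x. \tag{2}$$
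We ask whether one tree still attains the $r$-dimensional rate under (2) and, if not, how many trees are needed.

Earlier work falls into three groups.

The first proves that trees are nearly optimal under global sparsity [13], or for functions that are sparse on each piece of a partition into boxes [12, 19]. The latter bounds depend on the number of pieces, which (2) does not limit.

The second compares trees with ensembles. Averaging reduces the bias of random trees with constant leaves [2, 14]. Single trees cannot exploit additive structure [16], while sums of trees can [18]. The lower bound of [16] is the closest to ours. There, the dimension that a tree pays for is the number of additive components, which is also the number of variables acting at a typical point.

The third proves lower bounds for greedy training [17]. These concern the search for a partition rather than the best partition.

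We show that even the best partitions pay for many more variables than act at any point. We distinguish *averaged* forests, whose trees are fitted separately as in random forests [4], from *additive* forests, whose trees are fitted jointly as in BART [6]. For $\alpha>1$, $d\ge r^2$ and oracle partitions, under the model of Sections 2 and 3, we make three contributions.

1. A single tree has effective dimension exactly $r(r+1)/2$. Averaging any number of trees does not lower it.
2. An additive forest with a fixed number $K$ of trees has effective dimension at least $r^2/(120\log(eK))$. For $K$ polynomial in $r$, this is sharp up to a factor $O(\log r)$.
3. For fixed $\alpha$, the smallest additive forest with the optimal rate has between $e^{\Omega(r)}$ and $e^{O(r\log r)}$ trees, whatever the value of $d$.

The lower bounds rest on a reduction from smooth approximation by forests to query complexity. Our hard instances adapt the pointer functions of Göös, Pitassi and Watson [9]; see also [1]. For $r=2$ they resemble the interlocking rods used for binary space partitions [15]. The upper bounds adapt the classical method of querying one certificate or maximal monomial at a time [5].

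Section 2 defines the estimators. Sections 3 and 4 analyze averaged and additive forests. Section 5 constructs an optimal forest, and Section 6 concludes.

## 2 Averaged and Additive Regression Forests

A tree $T$ divides $[0,1]^d$ into boxes of positive volume, called leaves, by recursive axis-parallel splits. The thresholds are arbitrary. The tree is *dyadic* if every split is at a midpoint. Each leaf has a set of active variables.

Fix an integer $M$. Let $V_T$ be the space of functions that are, on each leaf, polynomials of degree at most $M$ in its active variables. Norms and inner products are those of $L_2([0,1]^d)$, and $|B|$ is the volume of a region $B$.

For a space $V$ with orthonormal basis $(\psi_j)$, we use the projection estimator
$$\widehat f_V=\sum_j\Big(\frac1n\sum_{i=1}^ny^i\psi_j(\mathbf x^i)\Big)\psi_j .$$
Trees $T_1,\dots,T_K$ can then be combined in two ways:

* An **averaged forest** is $\sum_kw_k\widehat f_{V_{T_k}}$, where $w_k\ge0$ and $\sum_kw_k=1$.
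* An **additive forest** is $\widehat f_V$ with $V=V_{T_1}+\dots+V_{T_K}$.

The risk is $R(\widehat f,f)=\mathbf E\|\widehat f-f\|^2$. For the class $\mathcal L$ defined below, we study the ideal risks, in the spirit of [7]:
$$R_{\rm avg}(n)=\sup_{f\in\mathcal L}\ \inf_{\text{averaged forests}}R(\widehat f,f),\qquad R_K(n)=\sup_{f\in\mathcal L}\ \inf_{\substack{\text{additive forests}\\ \text{of $K$ trees}}}R(\widehat f,f).$$
The first infimum allows any number of trees. In both, the trees and weights may depend on $f$ but not on the sample. By conditioning, our lower bounds also apply when they are learned from an independent sample.

## 3 Statistical Properties of Averaged Forests

**Definition 1.** Write $\alpha=q+\beta$ with $q$ an integer and $0<\beta\le1$. A function on a cube is *$(\alpha,C)$-smooth* if it is $q$ times continuously differentiable and each partial derivative of order $q$ is $\beta$-Hölder with constant $C$ in the Euclidean norm. A function on a box is *$s$-sparse* if it is continuously differentiable and has at most $s$ nonzero partial derivatives at each point.

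**Assumption 1.** We have $\alpha>1$, $r\ge1$, $M\ge q$ and $d\ge r^2$. The function $f$ lies in the class $\mathcal L$ of $(\alpha,C)$-smooth, $r$-sparse functions on $[0,1]^d$ with $|f|\le C$.

**Assumption 2.** The design is uniform. The noise is $N(0,\sigma^2)$ with $\sigma>0$, independent of the design.

Throughout, we write
$$D=r(r+1)/2 .$$
Generic positive constants $c$, and those hidden in $\asymp$, may depend on $\alpha,C,\sigma,r,M$. In Theorems 2 and 3 they may also depend on $K$. They do not depend on $n$, and they depend on $d$ only in the following benchmark, which is proved in Section 5.

**Proposition 1.** *Under Assumptions 1 and 2, for fixed $d$, the minimax risk over $\mathcal L$ is of order $n^{-2\alpha/(2\alpha+r)}$.*

Our first theorem shows that averaged forests miss this rate for every $r\ge2$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$R_{\rm avg}(n)\asymp R_1(n)\asymp n^{-2\alpha/(2\alpha+D)} .$$
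*A single dyadic tree attains the upper bound. The lower bound also holds for averages of trees that predict the sample mean in each leaf, and zero in an empty leaf.*

**Remark 1.** For $\alpha=2$ and $r=5$, the minimax rate is $n^{-4/9}$, while the best averaged forest has rate $n^{-4/19}$.

**Remark 2.** Continuity of the gradient matters. The usual lower bound for $d$-dimensional Lipschitz regression can be built from disjoint pyramids $(h-\|\mathbf x-\mathbf z\|_\infty)_+$. Their sums have at most one nonzero partial derivative almost everywhere.

**Proof of Theorem 1.** Both kinds of forest have the form $n^{-1}\sum_iy^ip(\mathbf x^i,\cdot)$, where $p$ is the kernel of a finite-rank operator $P$. This operator is an orthogonal projection or an average of such projections. Computing the bias and variance gives
$$\|f-Pf\|^2+\frac{\sigma^2}{n}\|P\|_{\rm HS}^2\ \le\ R(\widehat f,f)\ \le\ \|f-Pf\|^2+\frac{\sigma^2+C^2}{n}\|P\|_{\rm HS}^2 . \tag{3}$$
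For the projection onto $V$, the squared Hilbert–Schmidt norm is $\dim V$.

We begin with the upper bound.

**Lemma 1.** *Let $g$ be $r$-sparse on a cube. There is an adaptive procedure that, on input $\mathbf x$, reads a set $U$ of at most $D$ coordinates such that $g(\mathbf x_U,\cdot)$ is constant.*

**Proof.** Let $s$ be the largest number of nonzero partial derivatives of $g$ at a point. If $s=0$, then $g$ is constant. Otherwise let $\mathbf z$ attain $s$, and let $S$ be the support of $\nabla g(\mathbf z)$.

We claim that $\nabla g=\nabla g(\mathbf z)$ on the whole fiber $\{\mathbf x:\mathbf x_S=\mathbf z_S\}$. The set of points in the fiber where this holds is nonempty and closed. Near such a point the derivatives in $S$ remain nonzero, so all other derivatives vanish. Thus $g$, and hence $\nabla g$, depends locally on $\mathbf x_S$ alone. The set is therefore also open in the fiber, which proves the claim.

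Suppose some point $\mathbf z'$ had $s$ nonzero derivatives in a set $S'$ disjoint from $S$. The claim would apply to $\mathbf z'$ too. The two fibers intersect, and at a common point the gradient would have both support $S$ and support $S'$. This is impossible, so fixing $\mathbf x_S$ at any value leaves an $(s-1)$-sparse function.

Read $S$ and repeat. At most $r+(r-1)+\dots+1=D$ coordinates are read. □

Let $N$ be a power of two, and divide each axis into $N$ equal intervals. For a set $U$ of coordinates, let
$$Z_U=\{\mathbf a\in[0,1]^U:f(\mathbf a,\cdot)\text{ is constant}\}.$$
This set is closed, so its boundary is nowhere dense. Choose one representative in the interior of each interval of each axis, in such a way that no tuple of representatives lies on the boundary of any $Z_U$. This is possible because only finitely many nowhere dense sets of choices are excluded.

Run Lemma 1 for $f$, replacing each coordinate read by the representative of its interval. This defines a dyadic tree with at most $N^D$ leaves. At a leaf, the tuple $\mathbf a$ of representatives lies in $Z_U$, and hence in its interior. The degree $q$ Taylor polynomial of $f(\cdot,\mathbf x_{U^c})$ at $\mathbf a$ therefore does not depend on $\mathbf x_{U^c}$. It approximates $f$ within $cN^{-\alpha}$ on the entire leaf.

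With $U$ as the active set, (3) bounds the risk by $c(N^{-2\alpha}+N^D/n)$. Taking $N\asymp n^{1/(2\alpha+D)}$ proves the upper bound.

For the lower bound we introduce a discrete problem, in enough generality to serve Section 4 as well.

**Definition 2.** A *pattern* consists of a set $E$ of coordinates, a finite alphabet $\Sigma$, and a family of *terms*. A term prescribes symbols on at most $r$ coordinates. Any two terms must prescribe different symbols at some common coordinate. For a word $v\in\Sigma^E$, put $G(v)=1$ if $v$ satisfies a term, and $G(v)=0$ otherwise.

A *query tree* adaptively reads distinct coordinates of a word. Its depth is the largest number of coordinates it reads. A *hybrid* of two words agrees with one of them at each coordinate.

The pattern is *$(K,\kappa)$-hard* if, for any $K$ query trees of depth less than $\kappa$, there are words $v^0,v^1$ differing exactly on a nonempty set $J$ such that:

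* $G(v^1)=1$, and $G=0$ on every other hybrid of $v^0$ and $v^1$;
* none of the trees reads all of $J$ on any hybrid.

To turn a pattern into a smooth function, divide $[0,1]$ into equal intervals $I_s$, $s\in\Sigma$. Let $\phi_s$ be smooth with values in $[0,1]$, supported in the interior of $I_s$, and equal to one on its middle third $I_s'$. Extend it with period one, and define
$$F_N(\mathbf x)=\sum_{\text{terms }\tau}\ \prod_{e\text{ prescribed by }\tau}\phi_{\tau_e}(Nx_e).$$
The summands have disjoint closed supports, so $0\le F_N\le1$ and $F_N$ is $r$-sparse. Its derivatives of order $q$ are $O(N^q)$, with gradients $O(N^{q+1})$, so their $\beta$-Hölder constants are $O(N^\alpha)$. Hence, for a small constant $\rho>0$,
$$f_N=C/2+\rho N^{-\alpha}F_N\in\mathcal L\qquad\text{for all integers }N\ge1. \tag{4}$$

We say that a box $B$ *ends near $\mathbf x$ in direction $e$* if an endpoint of its $e$-th side lies in the interior of the interval $[j/N,(j+1)/N)$ containing $x_e$. Given some trees, let $W$ be the set of points $\mathbf x$ lying in a leaf that ends near $\mathbf x$ in at least $\kappa$ directions of $E$.

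The next lemma is the main step in both lower bounds.

**Lemma 2.** *For a $(K,\kappa)$-hard pattern there is $c_0>0$, depending only on the pattern, $K$ and $M$, with the following property. For all $N$, all trees $T_1,\dots,T_K$, and all $g\in V_{T_1}+\dots+V_{T_K}$,*
$$\|F_N-g\|^2+|W|\ge c_0 .$$

**Proof.** Fix the coordinates outside $E$ and one grid cube of side $1/N$ in the coordinates $E$. Rescale this cube to $[0,1]^E$, so that $F_N$ becomes $F_1$. It suffices to prove the inequality there and then average.

Let $\nu$ be a large integer, and put $\delta=1/(3|\Sigma|\nu)$. Given $u\in(0,\delta)^E$, place $\nu$ points with spacing $\delta$ in each interval $I_s'$ of each axis $e$, starting at distance $u_e$ from its left end. Let $\Gamma_u$ be the resulting product grid. We will show that, for a constant $c_1>0$,
$$\Gamma_u\cap W\neq\emptyset\qquad\text{or}\qquad\max_{\Gamma_u}|F_1-g|\ge c_1. \tag{5}$$
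The grids for different $u$ are disjoint. Summing $(F_1-g)^2+\mathbf 1_W$ over $\Gamma_u$ and integrating over $u$ then gives the lemma with $c_0=\delta^{|E|}\min(1,c_1^2)$.

Suppose that $\Gamma_u$ misses $W$. A *selection* $t$ chooses one of the $\nu$ points for each pair $(e,s)$. It maps every word $v$ to a grid point $t(v)$, and $F_1(t(v))=G(v)$.

A selection also turns $T_k$ into a query tree. Follow the path of $t(v)$ in $T_k$, and read $v_e$ the first time the path meets a split of coordinate $e$ at a threshold in $(0,1)$. If $e$ is read, the final leaf has an endpoint in $(0,1)$ in direction $e$. Since $t(v)\notin W$, the query tree has depth less than $\kappa$. If $e$ is not read, the $e$-th side of the leaf contains $(0,1)$.

Color each selection by the $K$ query trees it induces. The number of colors depends only on the pattern and $K$. The product Ramsey theorem [10] says that, for a fixed number of factors and colors and for $\nu$ large enough, every coloring of a product of $\nu$-element sets is constant on some product of $(M+1)$-element subsets. We may therefore keep $M+1$ points for each $(e,s)$ so that all selections from the kept points induce the same query trees. Let $v^0,v^1,J$ be given by hardness for these trees.

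We now define a linear functional $\Lambda=\bigotimes_{e\in E}\Lambda_e$.

* For $e\notin J$, let $\Lambda_e$ be evaluation at one kept point for $(e,v^0_e)$.
* For $e\in J$, choose a kept point $z$ for $(e,v^1_e)$. Put $\Lambda_eh=h(z)-p_h(z)$, where $p_h$ is the polynomial of degree at most $M$ that interpolates $h$ at the kept points for $(e,v_e^0)$.

Grid points on an axis are at least $\delta$ apart, so the total absolute weight of $\Lambda$ is bounded by a constant. Each point in its support equals $t(v)$ for a hybrid $v$ and a selection $t$ from the kept points. The first hardness condition gives $\Lambda F_1=1$.

Write $g$ as a sum of functions $\mathbf 1_Bp_B$, where $B$ is a leaf and $p_B$ is a polynomial of degree at most $M$. Suppose $B$ meets the support of $\Lambda$. By the second hardness condition, its side in some direction $e\in J$ contains $(0,1)$. Then $\Lambda_e$ annihilates $\mathbf 1_Bp_B$. Hence $\Lambda g=0$ and $\Lambda(F_1-g)=1$, which proves (5). □

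**Lemma 3.** *There is a pattern with $|E|=D$ that is $(K,\lceil D/K\rceil)$-hard for every $K$.*

**Proof.** Arrange $E$ in rows $1,\dots,r$, with $i$ cells in row $i$. The symbols are $0$, $1$, and all *lists* $\ell=(\ell_1,\dots,\ell_r)$ naming one cell in each row. For each cell $(i,j)$ and each list $\ell$, form a term that prescribes

* the symbol $\ell$ at $(i,j)$,
* the symbol $1$ in the other cells of row $i$,
* the symbol $0$ at $(i',\ell_{i'})$ for every $i'>i$.

A term uses $i+(r-i)=r$ cells. Two terms with the same row $i$ conflict at a cell holding a list. Terms with rows $i<i'$ conflict in row $i'$, where the first requires a zero and the second allows none.

Run the $K$ query trees one after another, keeping earlier answers. Answer a new query with $0$ if it is the last unread cell of its row, and with $1$ otherwise. Since $K(\lceil D/K\rceil-1)<D$, some cell remains unread. Continue answering by the same rule until exactly one cell $(i,j)$ remains.

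The other cells of row $i$ now hold $1$, and every other row contains a zero. Let $v^0$ put $0$ at $(i,j)$, and let $v^1$ put there a list naming those zeros. Then $G(v^1)=1$, and $G(v^0)=0$ because $v^0$ contains no list. No tree reads $(i,j)$ on either word. □

We now prove the lower bound in Theorem 1. Use the pattern of Lemma 3, and take $c_0$ from Lemma 2 with $K=1$ and $\kappa=D$. Set
$$\lambda=16/c_0,\qquad N_0=\lceil n^{1/(2\alpha+D)}\rceil,\qquad N=\lceil16D\lambda/c_0\rceil N_0,\qquad f=f_N.$$
Consider any averaged forest. Let $\Pi_k$ be the projection onto $V_{T_k}$, let $P=\sum_kw_k\Pi_k$, and let $W_k$ be the set $W$ for the single tree $T_k$. Applying Lemma 2 to each tree shows that one of two cases holds.

*Case 1: $\sum_kw_k\|F_N-\Pi_kF_N\|^2\ge c_0/2$.* Since $P$ preserves constants and $\|F_N\|\le1$,
$$\|f-Pf\|\ge\langle F_N,f-Pf\rangle=\rho N^{-\alpha}\sum_kw_k\|F_N-\Pi_kF_N\|^2\ge cN^{-\alpha}. \tag{6}$$

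*Case 2: $\sum_kw_k|W_k|\ge c_0/2$.* Call a leaf *small* if all its sides in $E$ have length at most $\lambda/N$. Since $\kappa=|E|$, any other leaf has at most a fraction $2/\lambda=c_0/8$ of its volume in $W_k$.

Divide each axis in $E$ into $N_0$ equal intervals, giving $N_0^D$ coarse cells $Q$. A small leaf that is not contained in a coarse cell lies within $\lambda/N$ of a dividing hyperplane. Such points have total volume at most $2D\lambda N_0/N\le c_0/8$. Let $U_k$ be the union of the leaves of $T_k$ that are contained in coarse cells. We obtain
$$\sum_kw_k|U_k|\ge c_0/4. \tag{7}$$

The functions $\chi_Q=\mathbf 1_Q/\sqrt{|Q|}$ are orthonormal. Since $\mathbf 1_{U_k\cap Q}\in V_{T_k}$, we have $\langle\chi_Q,\Pi_k\chi_Q\rangle\ge|U_k\cap Q|/|Q|$. By Cauchy–Schwarz and (7),
$$\|P\|_{\rm HS}^2\ge N_0^{-D}\Big(\sum_Q\langle\chi_Q,P\chi_Q\rangle\Big)^2\ge(c_0/4)^2N_0^D .$$
In both cases, (3) gives risk at least $cn^{-2\alpha/(2\alpha+D)}$.

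It remains to treat leaf means. Let $\Pi_k$ now project onto functions that are constant on leaves. The same two cases apply. Let $\pi_B$ be the probability that leaf $B$ is empty, and put $\eta=\sum_kw_k\sum_{B\in T_k}\pi_B|B|$.

Since $f\ge C/2$, we have $\mathbf E\widehat f=Pf-z$ with $z\ge0$ and $\int z\ge C\eta/2$. As $F_N\ge0$, the bound (6) also holds for $\|f-\mathbf E\widehat f\|$, which settles Case 1. Moreover $\int(f-\mathbf E\widehat f)\ge C\eta/2$, so we may assume $\eta\le c_0/8$.

In Case 2, write $\widehat f(\mathbf x)=\sum_i\omega_i(\mathbf x)y^i$, where the weights are nonnegative and depend only on the design. Let $n(\mathbf x)$ count the observations in the coarse cell of $\mathbf x$, and let $\Omega(\mathbf x)$ be their total weight. By (7), $\mathbf E\int\Omega\ge c_0/4-\eta\ge c_0/8$. Cauchy–Schwarz gives
$$(c_0/8)^2\le\Big(\mathbf E\!\int n(\mathbf x)\,d\mathbf x\Big)\Big(\mathbf E\!\int\sum_i\omega_i^2\Big)\le\frac{n}{N_0^D}\cdot\frac{R(\widehat f,f)}{\sigma^2}.$$
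This completes the proof of Theorem 1. □

## 4 Statistical Properties of Additive Forests

In an additive forest, different trees can represent different parts of $f$ and can cancel each other's errors. The next theorem limits what they gain. Define
$$\kappa(r,K)=\max\left\{r,\ \Big\lceil\frac DK\Big\rceil,\ \Big\lceil\frac{r^2}{120\log(eK)}\Big\rceil\right\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, fix $K$ and put $\kappa=\kappa(r,K)$. For every $L\ge1$ there is $f\in\mathcal L$ such that*
$$\|f-g\|^2\ge cL^{-2\alpha/\kappa} \tag{8}$$
*whenever $g\in V_{T_1}+\dots+V_{T_K}$ and each tree has at most $L$ leaves. Moreover,*
$$R_K(n)\ge c\,n^{-2\alpha/(2\alpha+\kappa)}. \tag{9}$$

**Remark 3.** Inequality (8) makes no assumption on training. Any estimator that outputs a sum of $K$ such trees, with at most $n$ leaves each, has worst-case risk at least $cn^{-2\alpha/\kappa}$. This is polynomially slower than the minimax rate once $\kappa>2\alpha+r$.

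**Remark 4.** Since $R_K\le R_1$, the dimension in (9) is sharp up to a factor $O(\log(eK))$. For $K=1$, both (8) and (9) are sharp up to constants.

**Proof of Theorem 2.** We need a pattern on which one query tree succeeds with exponentially small probability. The supermartingale below is of the kind used in direct product theorems [8].

**Lemma 4.** *If $\kappa=\lceil r^2/(120\log(eK))\rceil>r$, there is a $(K,\kappa)$-hard pattern with $|E|\le r^2$.*

**Proof.** Let $m=\lfloor\log(eK)\rfloor$, so that $1\le m\le r$ and $K<e^m$. Put $w=\lfloor r/m\rfloor$, $a=\lfloor w/2\rfloor+1$ and $b=w+1-a$. Then
$$a(b+1)=\lfloor(w+2)^2/4\rfloor\ge r^2/(4m^2). \tag{10}$$

Let $E$ consist of $m$ blocks, each with $a$ rows and $b$ columns. Thus $|E|\le mw^2\le r^2$. The symbols are $0$, $1$, and the lists in $\{1,\dots,b\}^a$.

A *block term* prescribes a list in one cell, ones in the rest of that row, and a zero at the listed position of every other row. It uses $a+b-1=w$ cells, and two block terms in the same block conflict as in Lemma 3. A term of the pattern consists of one block term in each block. It uses $mw\le r$ cells.

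Draw $v^0$ by placing one zero uniformly and independently in each row, and ones elsewhere. Independently mark one uniformly chosen row in each block. Let $J$ consist of the $m$ zeros in the marked rows. To obtain $v^1$, replace each of these by the list of zero positions in its block. Then $G(v^1)=1$. Every other hybrid has a block with no list, so $G=0$ there.

Fix one of the $2^m$ ways of forming a hybrid. We let a reader learn, with each answer, whether the cell belongs to $J$.

*One block.* Fix a strategy, and let $\tau$ be the number of reads it needs to reach the cell of $J$. Until then, it sees the answers of $v^0$, which are independent of the marked row. Run the strategy on $v^0$ as though no cell were marked, and let $Z_t$ count the zeros found in $t$ reads. Then $\mathbf P(\tau\le t)=\mathbf EZ_t/a$.

Consider one row during these $t$ reads. Let $p_j$ be the probability that a $j$-th cell of the row is read before its zero has been found. That read finds the zero with conditional probability $1/(b-j+1)$. Hence $u_j=p_j/(b-j+1)$ is nonincreasing in $j$, and the zero is found with probability $\sum_ju_j$. By Chebyshev's sum inequality, the expected number of reads in the row is at least
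$$\sum_{j=1}^b(b-j+1)u_j\ge\frac{b+1}2\sum_{j=1}^bu_j .$$
Summing over rows gives $\mathbf EZ_t\le2t/(b+1)$. By (10), for every $\theta>0$,
$$\mathbf Ee^{-\theta\tau}=\int_0^\infty\theta e^{-\theta t}\,\mathbf P(\tau\le t)\,dt\le\frac{8m^2}{\theta r^2}. \tag{11}$$

*All blocks.* Fix a query tree of depth at most $h=\kappa-1$. At any stage, let $Y_j$ be the largest conditional expectation of $e^{-\theta\tau_j}$ over all ways of continuing in block $j$. Here $\tau_j$ is the number of further reads needed to reach $J$ in that block, so $Y_j=1$ once it has been reached.

Given the answers so far, the blocks remain independent. A read in block $j$ changes only $Y_j$. By the definition of $Y_j$, its new value has conditional mean at most $e^\theta Y_j$. Therefore
$$e^{-\theta\,(\text{number of reads})}\prod_{j=1}^mY_j$$
is a nonnegative supermartingale. If the tree reads all of $J$, its final value is at least $e^{-\theta h}$. Using (11) with $\theta=m/h$ gives
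$$\mathbf P(\text{the tree reads all of }J)\le(8emh/r^2)^m .$$

Take a union bound over the $K$ trees and the $2^m$ hybrids. The total is less than $(16e^2mh/r^2)^m$. This is below one, since $mh<r^2/120$ and $16e^2<120$. Some outcome therefore satisfies Definition 2. □

A single term on $r$ coordinates over $\{0,1\}$ is $(K,r)$-hard, with $J=E$. Together with Lemmas 3 and 4, this provides a $(K,\kappa(r,K))$-hard pattern with $|E|\le r^2$.

Suppose each tree has at most $L$ leaves. The set of points near which a given leaf ends in $\kappa$ given directions has volume at most $(2/N)^\kappa$. Hence
$$|W|\le KL\binom{|E|}{\kappa}(2/N)^\kappa\le3^{|E|}KLN^{-\kappa}.$$
Take $N=\lceil(2\cdot3^{|E|}KL/c_0)^{1/\kappa}\rceil$. Lemma 2 gives $\|F_N-g\|^2\ge c_0/2$ for every $g$ in the sum of the tree spaces. This sum is a linear space containing the constants, so (8) holds with $f=f_N$.

For (9), take $L=\lceil n^{\kappa/(2\alpha+\kappa)}\rceil$. If some tree has more than $L$ leaves, then $\dim V>L$, and (3) gives risk at least $\sigma^2L/n$. Otherwise (8) applies. □

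## 5 Constructing an Optimal Forest

We now show that some number of trees, independent of $n$ and $d$, achieves the dimension $r$. Put
$$K_0=2\big((q+1)r(r+1)\big)^r .$$

**Theorem 3.** *Under Assumptions 1 and 2, $R_K(n)\asymp n^{-2\alpha/(2\alpha+r)}$ for every fixed $K\ge K_0$, and dyadic trees suffice. Consequently, the least $K^*$ for which $R_{K^*}(n)=O(n^{-2\alpha/(2\alpha+r)})$ satisfies*
$$e^{r/120-1}\le K^*\le K_0 .$$

**Proof of Theorem 3.** Both lower bounds follow from Theorem 2. For the upper bound, we first show that local sparsity limits the order of interactions. A *$k$-fold difference* is the alternating sum of a function over the vertices of a $k$-dimensional axis-parallel box.

**Lemma 5.** *If $g$ is $k$-sparse on a box, then all $(k+1)$-fold differences of $\Phi\circ g$ vanish, for every $\Phi:\mathbb R\to\mathbb R$.*

**Proof.** We use induction on $k$. For $k=0$, the function $g$ is constant.

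Let $k\ge1$. A difference involves only finitely many values of $\Phi$, so we may assume that $\Phi$ is smooth. Restrict $g$ to $k+1$ variables $(t,\mathbf z)$. It suffices to show that, for each interior $t$, all $k$-fold differences in $\mathbf z$ of $\partial_t\Phi(g)$ vanish.

Fix $t$, and put $u=\partial_tg(t,\cdot)$. For $\eta>0$, define
$$H_\eta=\Phi'(g(t,\cdot))\,u\,\mathbf 1\{|u|>\eta\}.$$
We claim that every point $\mathbf z_0$ has a neighborhood in which all $k$-fold differences of $H_\eta$ vanish. If $u(\mathbf z_0)=0$, then $H_\eta=0$ near $\mathbf z_0$.

Otherwise $\partial_tg\ne0$ on a box $I\times U$ around $(t,\mathbf z_0)$. For each $s\in I$, the function $g(s,\cdot)$ is then $(k-1)$-sparse on $U$. Fix a $k$-dimensional box in $U$. By induction, the signs of its vertices sum to zero on each level set of $g(s,\cdot)$.

Take $s\neq t$ sufficiently close to $t$. Vertices with different pairs $(g(t,\mathbf z),u(\mathbf z))$ then have different values of $g(s,\mathbf z)$. So $H_\eta$ is constant on each of these level sets of vertices, and its difference vanishes. This proves the claim.

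Differences add under subdivision of a box. By compactness, all $k$-fold differences of $H_\eta$ vanish. Letting $\eta\to0$ finishes the induction. □

For a set $S$ of coordinates, define
$$g_S(\mathbf x)=\sum_{U\subset S}(-1)^{|S\setminus U|}g(\mathbf x_U,\mathbf 0).$$
This function depends only on $\mathbf x_S$, and $g=\sum_Sg_S$. Lemma 5 gives
$$f=\sum_{|S|\le r}f_S, \tag{12}$$
where each $f_S$ is $(\alpha,2^rC)$-smooth. There may be about $d^r$ summands. The next lemma locates those that are nonzero at a given point.

**Lemma 6.** *For each $k$ there are at most $(2D)^k$ adaptive procedures, each reading at most $k$ coordinates, with the following property. Whenever $|S|=k$ and $f_S(\mathbf x)\ne0$, one of them reads exactly $S$ on input $\mathbf x$.*

**Proof.** We prove this for every $r$-sparse function $g$, by induction on $k$. The case $k=0$ is trivial.

Lemma 1 at the origin gives a set $H$ with $|H|\le D$ such that $g(\mathbf 0_H,\cdot)$ is constant. If $S$ is nonempty and disjoint from $H$, then $g_S=0$. So $g_S(\mathbf x)\ne0$ implies that $S$ contains some $i\in H$.

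Let $g^{i,t}$ be the restriction of $g$ that fixes coordinate $i$ at $t$. It is $r$-sparse, and
$$g_S(\mathbf x)=(g^{i,x_i})_{S\setminus\{i\}}(\mathbf x)-(g^{i,0})_{S\setminus\{i\}}(\mathbf x).$$
One of the two terms is nonzero. Specify a procedure by an element $i\in H$, a choice between the two restrictions, and an index $j\le(2D)^{k-1}$. It reads $x_i$ and then follows the $j$-th procedure for the chosen restriction, stopping if there is none. □

Let $N\ge2$ be a power of two. Divide each axis into $N$ equal intervals, and put $q+1$ equally spaced nodes inside each interval.

For each $k\le r$, each procedure of Lemma 6, and each sequence $(j_1,\dots,j_k)\in\{0,\dots,q\}^k$, form a dyadic tree as follows. At its $l$-th read, the tree splits the requested coordinate into the $N$ intervals. On each branch, it passes node $j_l$ of that interval to the procedure. Each tree has at most $N^r$ leaves, and the number of trees is at most
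$$\sum_{k=0}^r\big(2D(q+1)\big)^k\le K_0 .$$

Let $Q$ be a grid cell of $[0,1]^S$. Call $(S,Q)$ *covered* if $\{\mathbf x:\mathbf x_S\in Q\}$ is a leaf of one of these trees. Assign each covered pair to one such leaf. Place there the degree $q$ Taylor polynomial of $f_S$ at the center of $Q$, whose error is at most $cN^{-\alpha}$. Place zero in all other leaves, and let $g$ be the sum of the trees.

If $(S,Q)$ is not covered, Lemma 6 shows that $f_S$ vanishes at all $(q+1)^{|S|}$ nodes of $Q$. Its Taylor polynomial is then $O(N^{-\alpha})$ at these nodes, and hence throughout $Q$ by Lagrange interpolation. Thus $|f_S|\le cN^{-\alpha}$ on $Q$.

A point $\mathbf x$ belongs to at most $K_0$ covered pairs. By Lemma 6, at most $K_0$ summands of (12) are nonzero at $\mathbf x$. Therefore $\sup|f-g|\le cN^{-\alpha}$.

Each leaf needs at most $r$ active variables, so the forest space has dimension at most $cN^r$. Applying (3) with $N\asymp n^{1/(2\alpha+r)}$ proves Theorem 3. □

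**Proof of Proposition 1.** The class contains all $(\alpha,C)$-smooth functions of the first $r$ variables that are bounded by $C$. Their minimax risk is at least $cn^{-2\alpha/(2\alpha+r)}$ [11, Theorem 3.2].

For the upper bound, let $V$ be spanned by the piecewise polynomials of degree $q$ on the grids of side $1/N$ in all sets of $r$ variables. This space does not depend on $f$. For fixed $d$, it has dimension $O(N^r)$, and by (12) it approximates $f$ within $O(N^{-\alpha})$. Now apply (3). □

**Remark 5.** When $\alpha$, $C$ and $r$ are known, the oracle can be removed from both upper bounds at a logarithmic cost. Least squares over a finite class $\mathcal G$ of functions bounded by $C$ has risk at most $c(\min_{g\in\mathcal G}\|f-g\|^2+n^{-1}\log|\mathcal G|)$; see [3]. The leaf coefficients in our constructions are bounded by a constant. Rounding them to multiples of $1/n$ and truncating the output at $\pm C$ gives a class with $\log|\mathcal G|\le cN^\kappa\log(2nd)$. The resulting risk is at most $c(\log(2nd)/n)^{2\alpha/(2\alpha+\kappa)}$, with $\kappa=D$ for one tree and $\kappa=r$ for $K_0$ trees.

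## 6 Conclusions

Under global sparsity, one dyadic tree is nearly minimax optimal [13]. Under local sparsity with $\alpha>1$, the ideal rate depends on how many trees are used and how they are combined. A single tree and an averaged forest both pay for exactly $r(r+1)/2$ dimensions. An additive forest can reach dimension $r$, but it needs exponentially many trees in $r$ to do so.

Two gaps remain. For intermediate $K$, we do not know whether the lower bound of order $r^2/\log K$ is attained. We have also determined $\log K^*$ only up to a factor of order $\log r$.
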